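# Verifying Dynamically Quantized GNNs Is Undecidable, But Decidable up to Any Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decision procedures for quantized graph neural networks (GNNs) assume that the representable numbers are fixed before the input is seen. Dynamic quantization breaks this assumption: each matrix of activations is rescaled according to its own largest entry and then rounded. We study verification under this scheme when sums are accumulated exactly. For every bitwidth from two upwards, and even with power-of-two scales, verifying ReLU GNNs is undecidable. This holds without global readout and on directed graphs, where the unquantized and statically quantized problems are both decidable. For truncated ReLU we determine exactly which scale rules give decidability. Finally, we give an algorithm that verifies dynamically quantized GNNs with readout, on directed or undirected graphs of any size, up to an arbitrarily small relative tolerance on the sums.

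## 1 Introduction

A graph neural network is trained on a few graphs and then applied to graphs of any size. Formal verification asks what it does on all of them. For a GNN that monitors a water network, one may ask:

- Is every pump that feeds a faulty valve flagged?
- Is every flagged component a pump?
- Can a pump with no outlet be flagged?

Chernobrovkin, Sälzer, Schwarzentruber and Troquard (2025) call these tasks *sufficiency*, *necessity* and *consistency*. They prove them (co)NEXPTIME-complete for quantized GNNs with global readout. Unquantized ReLU GNNs with readout have undecidable verification problems, so quantization appears to be what makes verification possible.

Their theorem concerns a set of numbers fixed in advance. Their experiments use a different scheme, *dynamic* post-training quantization. There, the input of each linear map is rounded to a grid whose scale is computed at run time from the range of the whole matrix. The matrix has one row per vertex, so every vertex can affect the rounding at every other vertex.

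**Example 1.** Let the Boolean feature $x$ mark faulty valves. A one-layer GNN sums $x$ over the successors of a vertex and accepts if the sum is at least 1. Now round the sums to 256 equally spaced values between 0 and the largest sum. If some vertex has 600 faulty successors, the spacing exceeds 2 and a sum of 1 becomes 0. A pump with one faulty valve is no longer flagged, even in another connected component.

We ask whether verification remains decidable under this scheme.

**Contribution.** We obtain three results.

Firstly, *quantizing a GNN can make its verification undecidable*. For ReLU we prove this for every dynamic quantizer in the sense of Definition 2, without readout, and already on trees.

Secondly, we classify truncated ReLU. On directed graphs verification is decidable. It is (co)NEXPTIME-complete, with or without readout, when the scale is *proportional* to the largest entry. On undirected graphs, without readout or global specifications, it is decidable exactly when the scale rule is *stepped*, meaning that scales have finitely many possible significands.

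Thirdly, an arbitrarily small tolerance restores decidability in all these cases, with readout too. For any $0\le\delta<\delta'$, an algorithm either proves that there is no counterexample when sums have relative error $\delta$, or proves that there is one when they have relative error $\delta'$.

The table shows the complexity of deciding whether a GNN without readout accepts some input. Sums are exact in the first four rows, and the last three rows are new.

| | trReLU, directed | trReLU, undirected | ReLU, directed | ReLU, undirected |
|---|---|---|---|---|
| Unquantized | PSPACE-complete | PSPACE-complete | NEXPTIME-complete | undecidable |
| Static scales | decidable | decidable | decidable | decidable |
| Dynamic, proportional | NEXPTIME-complete | undecidable | undecidable | undecidable |
| Dynamic, stepped | decidable | decidable | undecidable | undecidable |
| Dynamic, with tolerance | decidable | decidable | decidable | decidable |

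**Outline.** Section 2 defines the model. Section 3 shows how a network can compute with its scales. Sections 4 and 5 give the upper and lower bounds. Section 6 treats verification with tolerance.

**Related work.** Barceló et al. (2020) connected GNNs with counting logics, and Kuusisto and Lutz (2026) survey the area. Verification of unquantized GNNs is studied by Sälzer and Lange (2023), Nunn et al. (2024), Benedikt, Lu and Tan (2024), and Benedikt et al. (2026). The first row of the table is from Benedikt, Lu and Tan. The second follows from their theorem on eventually constant activations, since rounding to a fixed finite grid is eventually constant. Sälzer, Schwarzentruber and Troquard (2025) prove PSPACE-completeness for fixed-width arithmetic without readout.

It is well known in practice that outliers distort a shared scale (Tailor, Fernandez-Marques and Lane 2021; Dettmers et al. 2022). We claim no novelty for that observation. We know of no earlier study of its effect on decidability.

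Several ingredients of our proofs are borrowed. Hintikka types are used as in Chernobrovkin et al. Encoding products by counting edges follows Baader, Bednarczyk and Rudolph (2020) and Benedikt, Lu and Tan. Lemma 8 adapts a device of Denef (1979) and Pheidas (1987). Storing exponentially many choices in the residues of one integer follows Göller et al. (2010). Section 6 uses a notion of decision akin to that of Gao, Avigad and Clarke (2012), and semilinear degree constraints in the spirit of Kopczyński and Tan (2015).

## 2 Background

**Graphs.** A graph $G=(V,E,\ell)$ is finite, nonempty, directed and loop-free, and $\ell$ assigns a Boolean vector to each vertex. It is *undirected* if $E$ is symmetric. The *degree* of a vertex is its number of successors. For a matrix $X$ with rows indexed by $V$, put
$$(\mathrm{agg}\,X)(u)=\sum_{(u,v)\in E}X(v),\qquad (\mathrm{agg}_\forall X)(u)=\sum_{v\in V}X(v).$$

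**Dynamic quantizers.** All matrices that we quantize are nonnegative.

**Definition 2.** A *dynamic quantizer* consists of:

- a finite *codebook* $D\subseteq\mathbb Q_{\ge0}$ containing 0, and a map $\rho$ sending each nonnegative real to a nearest element of $D$, with a fixed choice at each tie;
- a nondecreasing *scale rule* $s:\mathbb R_{>0}\to\mathbb R_{>0}$ with $s(2M)=2s(M)$. On $[1,2)$ it has finitely many affine pieces, with rational endpoints and coefficients. It need not be continuous.

Put $Q_M(x)=s(M)\,\rho(x/s(M))$. We require
$$Q_1(1)=1,\qquad |Q_M(x)-x|\le M/3\quad(0\le x\le M).\tag{1}$$
If $X$ has largest entry $M>0$, then $Q(X)$ applies $Q_M$ to every entry, and $\rho(x/s(M))$ is the *code* of the entry $x$. A zero matrix is left unchanged, with scale and codes 0.

The quantizer is *proportional* if $s(M)=M\,s(1)$. It is *stepped* if $s$ takes finitely many values on $[1,2)$.

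For example, let $D=\{0,\dots,q\}$ with $q=2^b-1$ and $b\ge2$. The usual rule $s(M)=M/q$ is proportional. Rounding $M$ up to a fixed number of significant bits first gives a stepped rule. So does taking the least power of two that is at least $M/q$. All three satisfy (1).

The quantizer is fixed throughout. Let $\theta$ be half the least positive codeword, and let $\kappa=\theta s(1)$. We use the following immediate facts.

- $Q$ fixes Boolean matrices, $Q_M$ is nondecreasing, and $Q_{2M}(2x)=2Q_M(x)$.
- $Q_M(x)$ is zero for $x<\theta s(M)$ and positive for $x>\theta s(M)$.
- By (1), $Q_M(x)>0$ for $x>M/3$. In particular $\kappa\le1/3$.

Let $t(M)$ be the largest integer that $Q_M$ sends to zero, with $t(0)=0$. Then $t(M)\le M/3$.

**GNNs.** A GNN $\mathcal A$ with $L$ layers starts from $X_0=\ell$ and computes
$$X_{i+1}=\alpha\big(Q(X_i)\,C_i+Q(\mathrm{agg}\,X_i)\,A_i+Q(\mathrm{agg}_\forall X_i)\,R_i+b_i\big).\tag{2}$$
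The weights and biases are rational. The activation $\alpha$ is ReLU, $\max(0,x)$, or truncated ReLU (trReLU), $\max(0,\min(1,x))$. This is the combination function from the experiments of Chernobrovkin et al., with the input of each linear map quantized. All other arithmetic is exact.

The GNN is *without readout* if all $R_i$ are zero. It accepts the pointed graph $(G,u)$ if the first entry of $X_L(u)$ is at least 1.

**Verification tasks.** A specification $\varphi$ is built from the input features using Boolean connectives and the modalities $\Diamond^{\ge k}$ ("at least $k$ successors") and $\Diamond_g^{\ge k}$ ("at least $k$ vertices"), with $k$ in binary. It is *local* if it does not use $\Diamond_g^{\ge k}$. Write $[\![\cdot]\!]$ for the set of pointed graphs that satisfy a specification or are accepted by a GNN. The tasks are:

- VT1 (sufficiency): is $[\![\varphi]\!]\setminus[\![\mathcal A]\!]$ empty?
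- VT2 (necessity): is $[\![\mathcal A]\!]\setminus[\![\varphi]\!]$ empty?
- VT3 (consistency): is $[\![\varphi]\!]\cap[\![\mathcal A]\!]$ nonempty?

In each case, a member of the set in question is a *witness*.

**Cited tools.** Solvability of polynomial equations is undecidable over $\mathbb N$ and over $\mathbb Z$ (Matiyasevich 1993). Presburger arithmetic with a predicate for the powers of two is decidable (Büchi 1960). So is the first-order theory of $\mathfrak R=(\mathbb R,+,\cdot,<,2^{\mathbb Z})$ (van den Dries 1985). Every Presburger-definable subset of $\mathbb N^r$ is effectively a finite union of sets $p_0+\mathbb Np_1+\dots+\mathbb Np_k$ with all $p_i\in\mathbb N^r$ (Ginsburg and Spanier 1966).

## 3 The Scale Is a Hidden Readout

The networks in this section have no readout, and every construction works for both activations.

**Boolean operations.** Since $Q$ fixes Boolean matrices, layers can copy and drop columns of such a matrix, add constant columns, and compute $\alpha(1-x)$ and $\alpha(x+y-1)$. They can therefore evaluate any Boolean circuit row by row.

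**Tests.** Suppose that, on every graph, the largest entry $M$ of $\mathrm{agg}\,X$ is either 0 or at least a constant $\mu>0$. Every positive entry of $Q(\mathrm{agg}\,X)$ is then at least $\gamma=2\theta s(\mu)$. Hence
$$\alpha\big(1-Q(\mathrm{agg}\,X)/\gamma\big)$$
is a Boolean matrix marking the entries rounded to zero. We call this operation *testing* $X$. If $X$ is Boolean, it can be kept beside the result.

For an integer entry $y$, the test reveals whether $y>t(M)$. The threshold $t(M)$ is unbounded, and it is *the same at every vertex and in every column*.

**Sentences.** A *sentence* is a network whose first layer has zero weight matrices and whose output on each graph is one constant column, 0 or 1. It *holds* in the graphs where the output is 1.

**Lemma 3.**

(a) There are two layers that map a nonnegative matrix $X$ to the constant column 1 if $X=0$, and to the constant column 0 if some entry of $X$ is at least 1.

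(b) Negations and finite conjunctions of sentences can be expressed by sentences of polynomial size.

*Proof.* (a) Fix a power of two $\varepsilon<\kappa$. The first layer outputs two columns: $\alpha$ applied to $3/2$ times the row sums of $Q(X)$, and the constant $\varepsilon$. The second layer divides the quantized second column by $\varepsilon$.

If $X=0$, the intermediate matrix has largest entry $\varepsilon$, and $Q_\varepsilon(\varepsilon)=\varepsilon$. If $X$ has an entry at least 1, then by (1) the intermediate matrix has largest entry $M\ge1$, and $Q_M(\varepsilon)=0$.

(b) Negation takes one Boolean layer. For a conjunction, run the first sentence and let $z$ be the negation of its output. Then run the second sentence while copying the column $z$. Subtract $B$ times the quantized $z$ from every other pre-activation, where $B$ bounds the biases of the second sentence.

If $z=0$, the extra column changes no maximum and the second sentence runs unchanged. If $z=1$, induction shows that $z$ stays 1 and all other columns stay 0. Finally drop $z$. Longer conjunctions are obtained by repeating this step. ∎

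Thus "every vertex has bit 1 in this computed Boolean column" is a sentence, and so is the corresponding existential statement.

There is an obstacle to combining tests. Every column that a network keeps contributes to $M$. Keeping a label with large neighbour counts therefore hides all small counts, while dropping it loses the label. We avoid this by storing labels in the shape of the graph and recomputing them when needed.

**Lemma 4.** For each $m$ there is a rule giving every vertex of every graph a *colour* in $\{0,\dots,m\}$, with the following properties.

(a) A block of layers of size polynomial in $m$ appends the indicator columns of the colours to any Boolean matrix.

(b) Let $H$ be a graph with prescribed colours in $\{1,\dots,m\}$, and let $\Lambda$ be a sufficiently large integer. Prescribe for each vertex of $H$ an integer degree in $[0.9\Lambda,\Lambda]$, at least one of them equal to $\Lambda$. Then trees can be attached to $H$ so that its vertices get the prescribed colours and degrees. Every new vertex has colour 0, degree at most $\Lambda$, and at most one successor in $H$. The new edges can be taken either directed away from $H$ or symmetric.

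*Proof.* Let $\Lambda$ be the maximum degree of the graph. Say that $v$ has *many* successors in a set if $Q_\Lambda$ sends their number to a positive value. Let $W_0$ consist of the vertices that do not have many successors in $V$. Let $W_{i+1}$ consist of those that have many successors in $W_i$. The colour of $v$ is the least $c\in\{1,\dots,m\}$ with $v\in W_1\cap W_{c+1}$, or 0 if there is none.

For (a), append a constant column 1. While the matrix is Boolean and has this column, the largest aggregated entry is $\Lambda$, whatever the other columns are. Successive tests therefore compute $W_0,\dots,W_{m+1}$.

For (b), let $\Delta=\lfloor0.4\Lambda\rfloor$. Give each vertex of prescribed colour $c$ exactly $\Delta$ children that are roots of complete $\Delta$-ary trees of height $c$. Add leaves as further children until the prescribed degree is reached.

For large $\Lambda$, both groups of children have more than $\Lambda/3$ members, whereas $Q_\Lambda(|H|)=0$. By induction on $i$, a new vertex lies in $W_i$ exactly when its height is $i$. A vertex of prescribed colour $c$ lies in $W_{i+1}$ exactly when $i\in\{0,c\}$. ∎

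Write $d_c(v)$ for the number of successors of $v$ with colour $c$, and $d_S(v)$ for the number with a colour in $S$. A colour $c$ is *thin* in a graph if $d_c(v)\le1$ for all $v$.

Thinness is a sentence. Let $X$ be the indicator column of $c$, and apply Lemma 3(a) to $\alpha(3Q(\mathrm{agg}\,X)-3)$. This column is zero if $c$ is thin. Otherwise $M\ge2$ and $Q_M(M)\ge4/3$, so it has an entry at least 1.

Testing only the columns of thin colours reveals their counts exactly. After any test, Lemma 4(a) restores the colours, so a sentence can relate the test results at a vertex to its colour.

## 4 Upper Bounds

**Theorem 5.** Let $\alpha$ be truncated ReLU.

(a) On directed graphs, the three tasks are decidable for every dynamic quantizer, even with readout. For a proportional quantizer, VT3 is in NEXPTIME, and VT1 and VT2 are in coNEXPTIME.

(b) On undirected graphs, the three tasks are decidable for stepped quantizers, GNNs without readout and local specifications.

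### 4.1 Hintikka Types

Fix $\mathcal A$ and $\varphi$. The *type* of a vertex $v$ records:

- its label, and the truth value at $v$ of each subformula of $\varphi$;
- the code of each entry in row $v$ of $X_i$, $\mathrm{agg}\,X_i$ and $\mathrm{agg}_\forall X_i$, for $i<L$;
- for each such entry, a *flag* saying whether it is a largest entry of its matrix.

A type has polynomially many bits. By (2), two vertices of the same graph with the same type have the same rows $X_i(v)$. This holds for both activations.

The *full type* of $v$ also lists the rows $X_0(v),\dots,X_L(v)$. For truncated ReLU, only finitely many full types occur.

**Lemma 6.** For truncated ReLU, one can compute a common denominator $\Gamma$ for the entries of all $X_i$ on all graphs. For a proportional quantizer, $\Gamma$ has polynomially many bits.

*Proof.* Suppose the entries of $X_i$ are multiples of $1/\Gamma_i$. Then so are the three maxima in (2). A positive maximum $M$ lies in $[P,2P)$ for a power of two $P>1/(2\Gamma_i)$, and
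$$s(M)=aM+a'P,\tag{3}$$
where $(a,a')$ comes from a fixed finite list of rational pairs. This gives a common denominator for the scales, and hence for $X_{i+1}$. In the proportional case, it suffices to multiply $\Gamma_i$ by the denominators of $s(1)$, the codewords and the parameters of the layer. ∎

Call a set $\Theta$ of full types *admissible* if its truth values respect the labels and the Boolean connectives, every matrix has a flagged entry, and some member has the output and the truth value of $\varphi$ required of a witness.

### 4.2 Directed Graphs

*Proof of Theorem 5(a).* Guess an admissible $\Theta$. Introduce natural-number unknowns $n_\tau$ for the number of vertices of type $\tau$, and $d_{\tau\sigma}$ for the number of successors of type $\sigma$ of such a vertex. For each matrix, introduce an unknown maximum $M\in\frac1\Gamma\mathbb N$. The aggregated rows at $\tau$ are the linear terms $\sum_\sigma d_{\tau\sigma}X_i(\sigma)$ and $\sum_\sigma n_\sigma X_i(\sigma)$. Require:

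1. $n_\tau\ge1$ and $d_{\tau\sigma}\le n_\sigma-[\tau=\sigma]$, where brackets denote a truth value in $\{0,1\}$.
2. Each entry is at most its $M$, equals $M$ if flagged, and has the listed code.
3. The listed rows satisfy (2).
4. The modal subformulas have the truth values given by the counts.

A witness gives a solution: take the full types that occur, and the counts of one representative of each. Conversely, given a solution, create $n_\tau$ vertices for each $\tau$, and give each of them $d_{\tau\sigma}$ successors among those created for $\sigma$. Induction on layers and on subformulas shows that the listed rows and truth values are correct.

The codes are constants, and each $\rho^{-1}(q)$ is an interval with rational endpoints. So the requirements are Boolean combinations of linear constraints on the unknowns and the scales. By (3), after clearing denominators, they form a Presburger formula with a predicate for powers of two. This proves decidability.

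For a proportional rule the predicate is not needed. The formula is then existential and of exponential size. Existential Presburger arithmetic is in NP, so the existence of a witness is in NEXPTIME. ∎

### 4.3 Undirected Graphs With Stepped Scales

*Proof of Theorem 5(b).* Omit the readout entries from the types, and guess an admissible $\Theta$. For each matrix, guess whether it is zero. If it is not, write $M\in[P,2P)$ with $P$ a power of two, and guess the interval $I\subseteq[1,2)$ of constancy of $s$ that contains $M/P$. The scale is then a known multiple of $P$.

We need not know $M$ itself. It suffices that flagged entries lie in $PI$ and that no entry exceeds all of $PI$. Let $\bar P$ list these powers of two, with the lower bounds from Lemma 6, together with one more power of two that bounds all degrees.

The conditions on a vertex of type $\tau$ are now linear inequalities in its successor counts and in $\bar P$. After clearing denominators and adding slack variables, they read
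$$B_\tau d=b_\tau(\bar P),\qquad d\in\mathbb N^r,\tag{4}$$
where $B_\tau$ is a fixed integer matrix and $b_\tau$ is affine. For each $\bar P$ there are finitely many solutions.

We describe the extreme points of their convex hull by a standard argument. Compute $h$ such that every linearly dependent set of columns of $B_\tau$ supports a nonzero integer kernel vector $g$ with $\|g\|_\infty\le h$. At an extreme point $d$, the columns with $d_j\ge h$ are independent, since otherwise $d$ is the midpoint of two solutions $d\pm g$. Once these columns and the remaining coordinates are chosen, $d$ is a rational affine function of $\bar P$. So we can compute a finite set $F_\tau$ of affine maps such that, for every $\bar P$, each extreme point is $f(\bar P)$ for some $f\in F_\tau$.

We claim that a witness exists if and only if, for some guess, there are $\bar P$ and real weights $w_{\tau,f}\ge0$ such that:

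1. $w_{\tau,f}>0$ only if $f(\bar P)$ solves (4);
2. every $\tau\in\Theta$ has positive total weight;
3. $\sum_{f\in F_\tau} w_{\tau,f}f(\bar P)_\sigma=\sum_{f\in F_\sigma} w_{\sigma,f}f(\bar P)_\tau$ for all $\tau,\sigma\in\Theta$.

Given a witness, write the solution of (4) at each vertex as a convex combination of extreme points, and add up the coefficients. Both sides of condition 3 then count the edges between $\tau$ and $\sigma$.

Conversely, for fixed $\bar P$ the conditions on the weights are linear, rational and homogeneous. We may therefore take the weights to be even integers. Create $w_{\tau,f}$ vertices of type $\tau$, each with $f(\bar P)_\sigma$ half-edges destined for type $\sigma$. Condition 3 and evenness allow us to pair the half-edges into a multigraph.

To remove loops and parallel edges, number the edges $1,\dots,k$. Replace each vertex $v$ by copies $(v,a)$ with $a\in\mathbb Z_{2k+1}$, and replace the $j$-th edge $uv$ by the edges joining $(u,a)$ to $(v,a+j)$. The resulting simple graph has the same neighbour counts. Induction on layers and subformulas shows that it contains a witness.

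Finally, the criterion is first-order over $\mathfrak R$. Only the integrality of $f(\bar P)$ needs comment. After clearing denominators, it depends on the residues of powers of two modulo a fixed integer. These residues are eventually periodic in the exponent, and $\{2^{a+pj}:j\in\mathbb N\}$ is definable as $\{2^ay^p:y\in2^{\mathbb Z},\,y\ge1\}$. ∎

## 5 Lower Bounds

**Theorem 7.** The following hold for GNNs without readout and specifications $\varphi\in\{\top,\bot\}$.

(a) For ReLU and every dynamic quantizer, the three tasks are undecidable. This holds on every class of graphs that contains all trees directed away from the root, or all undirected trees.

(b) For truncated ReLU and every quantizer that is not stepped, the three tasks are undecidable on undirected graphs.

(c) For truncated ReLU and every proportional quantizer, VT3 is NEXPTIME-hard on directed graphs, and VT1 and VT2 are coNEXPTIME-hard.

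In each case we show that it is hard to decide whether a sentence holds in some graph. This question is VT3 with $\varphi=\top$. Its complement is VT2 with $\varphi=\bot$, and also VT1 with $\varphi=\top$ for the negated sentence.

### 5.1 ReLU

A *scaling system* has variables ranging over $\mathbb N$ and *parameters* $T_1,\dots,T_k$ ranging over the positive integers. A distinguished variable $\mathsf{one}$ must have value 1. The equations have the form
$$T_j\sum_{x\in S}x=\sum_{x\in S'}x,$$
where $S$ and $S'$ are disjoint sets of variables.

The network will read the parameters off its scales. A quantizer may offer only powers of two as scales, or it may offer many more values. The next lemma covers both situations.

**Lemma 8.** Fix an integer $N\ge1$. From a polynomial equation over $\mathbb N$ one can compute a scaling system such that:

- if the system has any solution, the equation is solvable;
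- if the equation is solvable, the system has a solution with all parameters in $\{N2^e:e\in\mathbb N\}$.

*Proof.* Rewrite the equation as a conjunction of linear equations and equations $z=xy$.

For a parameter $T$ and a fresh variable $w$, the two equations $T\sum_Sx=w$ and $T\sum_{S'}x=w$ express $\sum_Sx=\sum_{S'}x$. With copies of variables, slack variables and $\mathsf{one}$, we obtain all linear equations and inequalities.

For a parameter $T$, put $\pi=T/N$. Using $N$ copies of $z$, we can express $z=\pi x$. We impose such an equation with $x=\mathsf{one}$. This makes $\pi$ a positive integer and provides a variable with that value.

It remains to express $z=xy$. Take three fresh parameters with quotients $\pi_0,\pi_1,\pi_2$, write $\mu=\pi_1-1$, and impose, with fresh variables $w,v,a,a'$,
$$x<\pi_0,\qquad y<\pi_0,\qquad \pi_0^2\le\mu,\qquad z<\mu,$$
$$\pi_2-1=\mu w,\qquad w=y+\mu a,\qquad(\pi_2-1)x=\mu v,\qquad v=z+\mu a'.$$
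In any solution $\mu\ge1$, so $v=xw$ and $z\equiv xy\pmod\mu$. Both $z$ and $xy$ are less than $\mu$, so they are equal.

Conversely, suppose $z=xy$. Choose powers of two $\pi_0,\pi_1$ satisfying the inequalities, and let $\pi_2=\pi_1^y$. Then $w=\sum_{i<y}\pi_1^i$ is at least $y$ and congruent to $y$ modulo $\mu$. With $v=xw$, suitable $a,a'\in\mathbb N$ exist. ∎

*Proof of Theorem 7(a).* We first fix constants that depend only on the quantizer.

- By (3), there is an integer $N\ge1$ such that $N\,s(M)/s(1)$ is an integer for every integer $M\ge1$.
- Choose $e_0\in\mathbb N$ with $\kappa2^{e_0}>1$.
- By (1), $q_*=1/s(1)$ is a codeword. Choose rationals $a<q_*<a'$ such that $\rho$ equals $q_*$ on $[a,a']$. Put $\lambda=\theta/a$ and $\lambda'=\theta/a'$. Both are at most 1.
- Choose a dyadic rational $\omega$ with $0.9\omega<\kappa<\omega$. Then $\omega<1/2$.

Take the system from Lemma 8, applied with $N2^{e_0}$. We use a colour $\mathsf{root}$, a colour $\star$, and one colour for each variable. For each parameter $T_j$ and each $c$ that is $\star$ or a variable, we also use a colour $(j,c)$. Our sentence is the conjunction of the following conditions.

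**(R1)** Some vertex has colour $\mathsf{root}$. The colours $\star$ and $\mathsf{one}$ are thin, and every root has a successor of each of them.

**(R2)** For each $j$, test the matrix consisting of the indicator columns of all colours $(j,c)$ and their multiples by $\lambda$ and $\lambda'$. Its largest aggregated entry is the integer $M_j=\max_{v,c}d_{(j,c)}(v)$. For all $v$ and $c$, with $y=d_{(j,c)}(v)$, require:

- if $v$ has colour $c$, then $Q_{M_j}(\lambda y)>0$ and $Q_{M_j}(\lambda'y)=0$;
- otherwise, $Q_{M_j}(y)=0$.

**(R3)** For each $j$, start from the indicator columns of the colours $(j,c)$ alone. The next layer receives $f_c(v)=Q_{M_j}(d_{(j,c)}(v))$. It outputs the constant column $1/\omega$ and, for each equation $T_j\sum_Sx=\sum_{S'}x$, the two columns
$$g^+=\alpha\Big(1+N\sum_{c\in S}f_c-N\sum_{c\in S'}f_c\Big),\qquad g^-=\alpha\Big(1+N\sum_{c\in S}f_c-N\sum_{c\in S'\cup\{\star\}}f_c\Big).$$
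We include the trivial equation with $S=S'=\emptyset$. Test this matrix, which is allowed because its largest aggregated entry is 0 or at least 1. Require that, at every root, each $\mathrm{agg}\,g^-$ is rounded to zero and no $\mathrm{agg}\,g^+$ is.

*From a graph to a solution.* Suppose the sentence holds, and fix a root $r$. A vertex of colour $\star$ exists, so $M_j\ge1$ by (R2). Define the positive integer $T_j=N\,s(M_j)/s(1)$.

At a vertex of colour $c$, condition (R2) gives $a\le y/s(M_j)\le a'$, so the code of $y$ is $q_*$. Thus $Nf_c$ equals $T_j$ on colour $c$ and 0 elsewhere. Consequently $g^+$ equals $1+T_j$ on the colours in $S$, equals 0 on those in $S'$, and equals 1 elsewhere. Hence
$$(\mathrm{agg}\,g^+)(r)=\deg(r)+T_j\,d_S(r)-d_{S'}(r),\qquad(\mathrm{agg}\,g^-)(r)=(\mathrm{agg}\,g^+)(r)-1.\tag{5}$$

By (R3), the first quantity is the least integer not rounded to zero in that test. It is therefore the same for all equations with parameter $T_j$. The trivial equation shows that it equals $\deg(r)$. So $T_j\,d_S(r)=d_{S'}(r)$, and the values $x=d_x(r)$ solve the system.

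*From a solution to a tree.* Take a solution with $T_j=N2^{e_j}$ and $e_j\ge e_0$. Build a tree $H$ as follows. Its root has one child of colour $\star$ and, for each variable, as many children of that colour as its value. Each child of colour $c$ has $2^{e_j}$ children of colour $(j,c)$, for every $j$.

For large $e$, let $\Lambda=\omega2^e$, which is an integer. Since $t(2^e)+1=\kappa2^e+O(1)$, this number lies in $[0.9\Lambda,\Lambda]$. Apply Lemma 4(b), giving the root degree $t(2^e)+1$ and all other vertices of $H$ degree $\Lambda$. The result is a directed or undirected tree, as desired.

Condition (R1) holds. For (R2), the count $d_{(j,c)}$ is $2^{e_j}$ on colour $c$ and at most 1 elsewhere. So $M_j=2^{e_j}$, counts of 1 are rounded to zero, and on colour $c$ we have $y/s(M_j)=q_*$. Thus (R2) holds, with the intended values $T_j$.

In (R3), the sums of $g^\pm$ are at most $\Lambda+T_j|H|$. For large $e$, the largest entry therefore comes from the constant column and equals $\Lambda/\omega=2^e$. By (5), the two sums at the root are $t(2^e)+1$ and $t(2^e)$. So (R3) holds. ∎

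### 5.2 Truncated ReLU on Undirected Graphs

A truncated activation cannot carry a large value. Instead, we use thresholds to make degrees equal across the graph, and multiply by counting edges.

*Proof of Theorem 7(b).* Since $s$ is not stepped, it has a constant slope $a>0$ on some open interval $J\subseteq[1,2)$, and hence on every $2^eJ$. Fix an integer $B\ge\theta a$. As $M$ runs through the multiples of $1/B$ in $2^eJ$, the value $t(M)$ increases in steps of at most 1. Its total increase is unbounded in $e$. So every integer is a difference of two positive values $t(M)$ with $M\in\frac1B\mathbb N$.

Take a polynomial equation over $\mathbb Z$ and replace each unknown by a difference of two new ones. Rearrange it as $p(t_1,\dots,t_k)=p'(t_1,\dots,t_k)$, where $p$ and $p'$ are nonzero and have coefficients in $\mathbb N$.

Write $|c|$ for the number of vertices of colour $c$. We use two gadgets. Every colour in them is required to be thin, except the colours $Y$ and $O_j$.

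*Sums.* To impose $|c_1|+|c_2|=|c_3|$ for distinct colours, take a fresh link colour. Require each vertex of colour $c_1$, $c_2$ or $c_3$ to have exactly one link neighbour. Require each link vertex to have exactly one neighbour with colour in $\{c_1,c_2\}$ and exactly one of colour $c_3$. Omitting $c_2$ imposes $|c_1|=|c_3|$.

*Products.* To multiply $|c|$ by $t_j$, take fresh colours $Z,U,Y$ and impose $|c|+|U|=|Z|$. Require each $Y$-vertex to have exactly one $Z$-neighbour and one $U$-neighbour. Require each $Z$- or $U$-vertex to have exactly one neighbour of each of two colours $\star_1,\star_2$.

All products with the same $j$ share one test. Its matrix contains, for each such product, the indicator columns of $\{Y\}$, $\{Y,\star_1\}$ and $\{Y,\star_1,\star_2\}$. It also contains $1/B$ times the indicator of a fresh colour $O_j$. Let $t_j$ be the threshold of this test. Require
$$d_Y\le t_j<d_Y+1\ \text{ on }U,\qquad d_Y+1\le t_j<d_Y+2\ \text{ on }Z.$$
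Counting edges gives $t_j|U|=|Y|=(t_j-1)|Z|$. Substituting $|U|=|Z|-|c|$ gives $|Z|=t_j|c|$.

Now require a base colour $c_0$ to occur. With the gadgets, obtain two distinct colours of sizes $p(\bar t)|c_0|$ and $p'(\bar t)|c_0|$, and impose that their sizes are equal. If the resulting sentence holds in an undirected graph, its thresholds solve $p=p'$.

Conversely, if the original equation is solvable, then $p=p'$ has a solution with $t_j=t(M_j)\ge1$ and $M_j\in\frac1B\mathbb N$. Take $|c_0|=1$. For a product with $|c|=n$, take $|Z|=t_jn$, $|U|=(t_j-1)n$ and $|Y|=t_j(t_j-1)n$. Distribute the $Y$-vertices evenly among the $Z$-vertices and evenly among the $U$-vertices. Use private vertices for $\star_1,\star_2$, and subdivided perfect matchings for the sums.

For each $j$, add a star with $BM_j$ leaves of colour $O_j$ and a centre of a fresh colour. Apply Lemma 4(b). All colours required to be thin are thin. In test $j$, the star contributes $M_j$, and the other columns have sums at most $t_j+2\le3t_j\le M_j$. So the threshold is $t_j$ and the sentence holds. ∎

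**Remark 9.** With readout, this case is undecidable for stepped quantizers too, so Theorem 5(b) does not extend to readout. Using $\mathrm{agg}_\forall$ in the thinness sentence forces $|c_0|=1$. In test $j$, give the column of $O_j$ weight 1 and the other columns weight $\kappa$. The test still compares all counts with a single integer $t_j$, and a product gadget on $c_0$ forces $t_j\ge1$. A star with $2^e\ge2$ leaves gives $t_j=2^e-\iota$, where $\iota\in\{0,1\}$ depends only on the tie rule. The gadgets now express any scaling system on the sizes of colours, with $T_j=t_j+\iota$. Lemma 8 applies with $N=2$.

### 5.3 Truncated ReLU on Directed Graphs

*Proof of Theorem 7(c).* We reduce from the following problem. Given a circuit $C$ with four $k$-bit inputs, is there $t\in\mathbb N$ such that
$$C(p,\ p',\ t\bmod p,\ t\bmod p')=1\quad\text{for all }1\le p,p'<2^k\,?\tag{6}$$

This problem is NEXPTIME-hard. Indeed, 3-colourability of a graph whose edge relation is given by a circuit is NEXPTIME-hard (Papadimitriou and Yannakakis 1986). By Ingham (1937), there is $i_0\ge2$ such that $[i^3,(i+1)^3)$ contains a prime for all $i\ge i_0$. Let the primes in the interval for $i=v+i_0$ represent vertex $v$.

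Let $C(p,p',a,a')$ reject exactly when $p,p'$ are primes representing adjacent vertices and $a\equiv a'\pmod3$. Since primality is in polynomial time, $C$ can be built in polynomial time. A 3-colouring gives $t$ by the Chinese remainder theorem. Conversely, $t$ gives a 3-colouring after choosing one prime per vertex.

We now express (6) by a sentence. We use thin colours $\mathsf{index}$, $\star$ and $\mathsf{one}$, and $4k$ thin *bit colours*. Every index vertex must have successors of colours $\star$ and $\mathsf{one}$. The bit colours among its successors encode numbers $p,p',a,a'$.

One test reads these bits. Restore the colours, erase the bits outside index vertices, and test the bit columns alone. As $\mathsf{index}$ is thin, each vertex learns the bits of its index successor, or zeros if there is none. We require that:

- some index vertex has $(p,p')=(1,1)$;
- each index vertex has an index successor with the lexicographically next pair in $\{1,\dots,2^k-1\}^2$, unless its pair is the last;
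- each index vertex satisfies $a<p$, $a'<p'$ and $C(p,p',a,a')=1$.

It remains to enforce $t\equiv a\pmod p$ and $t\equiv a'\pmod{p'}$ for one common $t$. We use a single further test and let $t$ be its threshold. Its Boolean matrix contains the bits held by index vertices, the indicator of a fresh colour $O$, and the indicators of the sets of colours needed below.

At an index vertex, the columns of $S$ and $S\cup\{\star\}$ reveal whether $d_S=t$. We can therefore impose $d_S=d_{S'}$ by taking a fresh padding colour, adding it to both sets, and requiring both counts to be $t$.

Let $p_0,\dots,p_{k-1}$ and $a_0,\dots,a_{k-1}$ be the bits of $p$ and $a$, most significant first. Take fresh colours $n,h_i,h_i'$, and write a colour for its count at the vertex. Impose
$$h_0=0,\qquad h_i'=h_i,\qquad h_{i+1}=h_i+h_i'+p_i\,n+a_i\,\mathsf{one},\qquad h_k=t.$$
The third equation has four variants. They share one padding colour, and the bits $p_i,a_i$ select the one that must hold. The equations imply $t=pn+a$. Treat $p',a'$ in the same way with new colours. The sentence has polynomial size, and it implies (6).

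Conversely, if (6) has a solution, it has one with $t\ge2$, by periodicity. Since the rule is proportional and $\kappa\le1/3$, we have $t=t(M)$ for some integer $M$. Take a directed path of index vertices listing all pairs, each with the children prescribed above. Padding is possible because all $h_i\le t$. Add a vertex of a fresh colour with $M$ children of colour $O$, and apply Lemma 4(b).

In the last test, every column other than $O$ has sums at most $2t+2\le3t\le M$, including the unselected variants. So the threshold is $t$ and the sentence holds. ∎

### 5.4 Consequences

**Corollary 10.** For ReLU on directed graphs without readout, and for every dynamic quantizer:

1. No computable function of the instance bounds the size of a smallest witness.
2. It is undecidable whether quantizing a given GNN changes any of its predictions.
3. Undecidability persists when every weight matrix is a scalar multiple of a matrix over $\{-1,0,1\}$, so that symmetric quantization of the weights is lossless.

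*Proof.* The first claim holds because a GNN can be evaluated on each graph.

For the second, extend a sentence with output $x$ by a layer computing $(x,\varepsilon x)$, with $\varepsilon$ from Lemma 3. Follow it by a layer that maps $(x,y)$ to $\alpha(x-y/\varepsilon)$. Without quantization the output is always 0. With quantization it is $x$, since $Q_1(\varepsilon)=0$.

For the third, write each weight matrix as a scalar times an integer matrix. Duplicate the output columns of the preceding layer, and split each integer weight over the copies. Duplication changes no maximum, and the first layer of a sentence has zero weights. ∎

## 6 Allowing a Tolerance

The reductions above distinguish $y$ from $y+1$ for arbitrarily large sums $y$. We now show that a small relative tolerance on the sums gives decidability, with no bound on the graphs.

In a *$\delta$-run*, each entry of $\mathrm{agg}\,X_i$ and $\mathrm{agg}_\forall X_i$ is multiplied by an arbitrary real factor in $[(1+\delta)^{-1},1+\delta]$ before its matrix is quantized. The factors may differ between entries. Specifications are still evaluated exactly.

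**Theorem 11.** Fix any dynamic quantizer, either activation, and either directed or undirected graphs. There is an algorithm that takes an instance of VT1, VT2 or VT3, possibly with readout, and rationals $0\le\delta<\delta'$. It always halts with a correct answer of one of these forms:

- no $\delta$-run on any graph has a witness;
- some $\delta'$-run has a witness.

The idea is to replace a graph by finitely many statistics and to let the large ones be real numbers. The difficulty is to round them back to a graph. Small degrees must stay exact, and readout prevents us from taking many copies as in Section 4.3.

### 6.1 Approximating Graphs by Real Statistics

Fix a finite set $\mathcal T$ of types and an integer $K\ge2$, and put $\beta=1-1/K$. Write $x\approx y$ if $x=y$, or if both are at least $K$ and $\beta^4\le x/y\le\beta^{-4}$.

A *class* is a pair $c=(\tau,k)$ with $\tau\in\mathcal T$ and $k\in\{0,\dots,K\}^{\mathcal T}$. In a typed graph, the class of $v$ consists of its type and the numbers $k_\sigma=\min(K,d_\sigma(v))$, where $d_\sigma$ counts successors of type $\sigma$.

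The *statistics* of the graph are the numbers $n_c$ of vertices in class $c$ and $e_{cc'}$ of directed edges from $c$ to $c'$. For any real vector $(n,e)$, call $c$ *inhabited* if $n_c>0$, and then put
$$\bar d_{c\sigma}=\frac1{n_c}\sum_{c'\text{ of type }\sigma}e_{cc'}.$$

**Lemma 12.** For directed graphs, and likewise for undirected graphs, one can compute a semialgebraic set $\mathcal Z$ of nonnegative vectors $(n,e)$ such that:

1. $\mathcal Z$ contains the statistics of every typed graph.
2. For each $(n,e)\in\mathcal Z$ with $n\ne0$, there is a typed graph partitioned into sets $V_c$ with $|V_c|\approx n_c$. Every $v\in V_c$ has the type of $c$ and satisfies $d_\sigma(v)\approx\bar d_{c\sigma}$ for all $\sigma$.

*Proof.* Let $\mathrm{cap}_{cc'}(n)=n_c(n_{c'}-[c=c'])$, the number of possible edges. Let $\mathcal S$ consist of the vectors of natural numbers satisfying:

- (S1) For $c=(\tau,k)$, the sum $\sum_{c'\text{ of type }\sigma}e_{cc'}$ equals $k_\sigma n_c$ if $k_\sigma<K$, and is at least $Kn_c$ otherwise.
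- (S2) $e_{cc'}\le\mathrm{cap}_{cc'}(n)$ whenever $\min(n_c,n_{c'})\le K$.
- (S3) In the undirected case, $e_{cc'}=e_{c'c}$ and $e_{cc}$ is even.

One factor of the product in (S2) is bounded, so $\mathcal S$ is Presburger-definable. Write it as a finite union of sets $p_0+\sum_i\mathbb Np_i$. Enlarge each set by also allowing any real coefficient at least $K$. Let $\mathcal Z$ consist of the resulting vectors that satisfy $e_{cc'}\le\mathrm{cap}_{cc'}(n)$ for all $c,c'$. Property 1 is immediate.

*Rounding.* Let $(n,e)\in\mathcal Z$. It is a convex combination of points of $\mathcal S$, so it satisfies (S1). Round its coefficients down to obtain $(n',e')\in\mathcal S$. All $p_i$ are nonnegative integer vectors. Hence each coordinate is either unchanged, or remains at least $K$ and at least $\beta$ times its old value. In particular, the same classes are inhabited.

*Restoring the capacities.* Put $e''_{cc'}=\min(e'_{cc'},\mathrm{cap}_{cc'}(n'))$. If this lowers an entry, then $n'_c,n'_{c'}>K$ by (S2), so $\mathrm{cap}_{cc'}(n')\ge Kn'_c$. The instance of (S1) containing this entry is therefore an inequality, and it remains true. Condition (S3) is preserved too. For such an entry,
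$$\mathrm{cap}_{cc'}(n')\ge\beta\,n'_cn'_{c'}\ge\beta^3n_cn_{c'}\ge\beta^3e_{cc'}.$$
So $\beta^3e\le e''\le e$ in every coordinate. The averages $\bar d''$ of $(n',e'')$ thus satisfy $\beta^3\bar d\le\bar d''\le\beta^{-1}\bar d$.

*Building the graph.* There is a graph with parts $V_c$ of sizes $n'_c$ and edge counts $e''$, because the capacities and (S3) are respected. Choose one that minimizes $\sum_{v,\sigma}d_\sigma(v)^2$.

Suppose $u,v$ lie in the same part and $d_\sigma(u)\ge d_\sigma(v)+2$. Then $u$ has a successor $w\ne v$ of type $\sigma$ that is not a successor of $v$. Replace $(u,w)$ by $(v,w)$, together with the reverse edges in the undirected case. This preserves $e''$ and the counts at $w$, and lowers the sum of squares, a contradiction.

Hence each $d_\sigma(v)$ with $v\in V_c$ is the floor or the ceiling of $\bar d''_{c\sigma}$. If $k_\sigma<K$, it equals $k_\sigma=\bar d_{c\sigma}$. Otherwise both $d_\sigma(v)$ and $\bar d_{c\sigma}$ are at least $K$, and their ratio lies in $[\beta^4,\beta^{-2}]$. ∎

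### 6.2 Reduction to Real Arithmetic

*Proof of Theorem 11.* Let $\mathcal T$ be the finite set of types from Section 4.1. These are not the full types, so $\mathcal T$ is finite for ReLU as well. Choose $K$ at least as large as every grade in $\varphi$, and such that $(1+\delta)\beta^{-4}\le1+\delta'$.

A *template* consists of a vector $(n,e)\in\mathcal Z$, nonnegative real rows $x_i(\tau)$ for the types, and rows $y_i(c),z_i(c)$ for the inhabited classes. Write $n_\sigma$ for the sum of the $n_c$ over classes of type $\sigma$. We require, for every inhabited class $c$ of type $\tau$:

1. $x_0(\tau)$ is the label listed in $\tau$.
2. Entrywise, $y_i(c)$ is within a factor $1+\delta$ of $\sum_\sigma\bar d_{c\sigma}x_i(\sigma)$, and $z_i(c)$ is within that factor of $\sum_\sigma n_\sigma x_i(\sigma)$.
3. Row $c$ of $\alpha\big(Q(x_i)C_i+Q(y_i)A_i+Q(z_i)R_i+b_i\big)$ equals $x_{i+1}(\tau)$. Here each matrix has one row per inhabited class.
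4. The truth values in $\tau$ agree with its label, the Boolean connectives, and the counts $\bar d_{c\sigma}$ and $n_\sigma$.

We also require some inhabited class to have the output and the truth value of $\varphi$ of a witness.

By (3), the quantizer is definable in $\mathfrak R$. So the existence of a template is a first-order sentence over $\mathfrak R$, which we decide. The algorithm gives the second answer if a template exists, and the first answer otherwise.

*A $\delta$-run with a witness gives a template.* Assign types using the codes and flags of the perturbed matrices, and take the statistics of the typed graph. Vertices of one type have the same rows $X_i$, which define $x_i$. Let $y_i(c)$ and $z_i(c)$ be the averages of the perturbed rows over class $c$.

Averaging preserves the linear inequalities in conditions 2 and 4. It also preserves the maximum of each matrix, since a flagged entry equals that maximum throughout its class. The scales are therefore unchanged. Each code corresponds to an interval, so the codes are unchanged too. This gives condition 3.

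*A template gives a $\delta'$-run with a witness.* Take the graph from Lemma 12, and give every vertex of $V_c$ the label and rows of $c$. Each count either equals its template value, or both are at least $K$. Induction on subformulas shows that the listed truth values are correct.

Since the rows $x_i$ are nonnegative, the exact sums in this graph are within a factor $\beta^{-4}$ of the sums in condition 2. So $y_i(c)$ and $z_i(c)$ are permitted values in a $\delta'$-run. The nonempty parts are exactly the inhabited classes, so all maxima agree with those of the template. By condition 3, the assigned rows form a $\delta'$-run, and it has a witness. ∎

## 7 Conclusion and Future Work

A small bitwidth alone does not make GNN verification decidable. When the scale depends on the input, it gives all vertices access to a common unbounded number. With ReLU this is enough to encode Hilbert's tenth problem, on graphs where the unquantized network could have been verified. On the other hand, dynamic quantization leaves only boundedly many distinct rows in each layer of a run. This is why every positive tolerance restores decidability, even with readout.

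The complexity of verification with tolerance remains open, as does that of Theorem 5(b). Scales shared by blocks of rows, and scales computed from percentiles, also remain to be studied.

**Limitations.** Our model has exact accumulators and scales with unbounded exponents. An implementation that fixes every register width has finitely many states per vertex, and our undecidability results do not apply to it. They concern the scheme as it runs when accumulators neither overflow nor round, which is also the assumption behind the first two rows of our table. The upper bounds use Boolean input features and nonnegative activations. In particular, Theorem 11 does not cover cancellation between signed terms in an aggregation. We have not implemented the procedures.
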